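\documentclass[aps,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\smu}{\hat{\sigma}_{\mu}}
\newcommand{\sal}{\hat{\sigma}_{\alpha_j}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bI}{\mathbf{1}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bW}{\mathbf{W}}

\begin{document}

\title{Study of the attainable precision of low-order formulae for the constraint and impact of nuisance parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Binned likelihood fits in high energy physics contain many nuisance parameters (NP). Xia has estimated their constraints and impacts by formulae whose terms involve one or two NPs. We determine how far such formulae can be improved, for uncertainties defined by the Hessian of a linear template fit to an Asimov dataset. A formula has order $k$ if it combines, in any way, terms that depend on the overlaps among the signal and at most $k$ systematic variations, but not on the sign convention of each variation. Consider all fits whose post-fit NP uncertainties satisfy $\sum_j(1-\sal^2)\le D$. If $k\le D$, no formula of order $k$ gives the variance of the signal strength within any fixed factor. If $k>D$, the least worst-case relative error lies between $1/4$ and $320$ times $[D/(2k-D)]^k$. Thus any order $k\ge D+5$ determines the uncertainty to 1\%, however many bins and NPs there are. The same holds for the constraints, with $k+1$ in place of $k$. The formula reaching this rate is implicit and uses $D$. We also give explicit two-sided bounds with a slower rate. When instead the correlations are bounded in spectral norm, we find the least error exactly.
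\end{abstract}

\maketitle

\section{Introduction}

A measurement at the Large Hadron Collider usually ends with a likelihood fit in which every systematic source has its own nuisance parameter (NP). The analyst then has to explain why some NPs are constrained and why some increase the uncertainty of the parameter of interest (POI). Xia~\cite{xia} derived simple formulae for this purpose and used them to propose pruning criteria. Each term in these formulae involves at most two systematic sources, and the derivation assumes small correlations. One may hope to do better by choosing the terms more cleverly, or by adding terms with three or more sources. In this paper we find how much can be gained in either way.

Later studies have clarified the difference between impacts and uncertainty components~\cite{pinto,geometry} and have made the full fit much faster~\cite{berger,rabbit}. They work with the complete fit or its covariance matrix. Our question is how many sources must be examined together before the result of that fit is determined.

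The answer is given by one number, the total constraint $d=\sum_j(1-\sal^2)$. Over the fits with $d\le D$, formulae of order $k\le D$, in the sense of Section~\ref{sec:simple}, can miss the POI variance by any factor. For $k>D$ the least relative error is $[D/(2k-D)]^k$ up to absolute constants. The passage from no guarantee to a 1\% guarantee on the uncertainty takes only a few orders, however large $D$ is. For small correlations we obtain the least error exactly. There, with negligible Monte Carlo (MC) statistical uncertainty, the worst-case error of Xia's formula for the POI can be reduced at the same order by a factor approaching 8, and by no more.

Related questions have been studied in other fields. Thomas, Chen and Ortner~\cite{tco} construct convergent few-body approximations to matrix functions from polynomials, with rates that depend on the spectrum. The result closest to our upper bound is due to Barvinok~\cite{barvinok}. If a polynomial of degree $M$ has only real roots, all at most $-\delta$ with $0<\delta<1$, then $O(\delta^{-1/2}\ln(M/(\epsilon\sqrt\delta)))$ of its lowest coefficients determine its value at 1 to relative error $\epsilon$. In our setting this order grows with the number of NPs, and it diverges when even one of them becomes tightly constrained. Theorem~\ref{th:poly} below depends on neither $M$ nor $\delta$. It assumes instead a bound on the logarithmic derivative at 1, and is sharp up to a constant factor. We are not aware of an earlier result of this kind.

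Our examples adapt known devices. Anari, Oveis Gharan, Saberi and Srivastava~\cite{anari} use shifted Chebyshev polynomials and signed graphs without short cycles to hide the largest root of a polynomial from its top coefficients. Montanaro and Shao~\cite{ms} use tridiagonal chains to prove query lower bounds for matrix functions. The number $d$ is the effective dimension of ridge regression, which also sets the subsample size in volume sampling~\cite{dw}.

In Section~\ref{sec:simple} we define the order of a formula and construct two experiments that a given order cannot distinguish. The general bounds are derived in Section~\ref{sec:realistic}. Section~\ref{sec:example} gives a numerical illustration and Section~\ref{sec:summary} a summary. The longer proofs are in the appendices.

\section{\label{sec:simple}A simple model}

Let $s_i\ge0$ and $b_i>0$ be the signal and background predictions in bin $i$, with $s\neq0$, and let $\Delta^j_i$ be the variation due to source $j$. For the moment we neglect the MC statistical uncertainty. With the signal strength $\mu$ as the POI, the likelihood is
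\begin{equation}\label{eq:L}
\mathcal L=\prod_i \mathrm{Pois}\Big(n_i\,\Big|\,\mu s_i+b_i+\sum_j\alpha_j\Delta_i^j\Big)\prod_j e^{-\alpha_j^2/2}\:.
\end{equation}
As in Ref.~\cite{xia}, we use the Asimov dataset~\cite{asimov} $n_i=s_i+b_i$. All uncertainties are defined by the inverse of the Hessian $\bH$ of $-\ln\mathcal L$ at $\mu=1$, $\alpha=0$. In terms of the overlap $\ip xy=\sum_i x_iy_i/n_i$,
\begin{equation}\label{eq:H}
\bH_{\mu\mu}=\ip ss\:,\qquad \bH_{\mu j}=\ip s{\Delta^j}\:,\qquad \bH_{jl}=\bI_{jl}+\ip{\Delta^j}{\Delta^l}\:.
\end{equation}
Put $\sigma_0=\ip ss^{-1/2}$, $a_j=\sigma_0\ip s{\Delta^j}$ and $\bG_{jl}=\ip{\Delta^j}{\Delta^l}-a_ja_l$. The matrix $\bG$ is positive semidefinite, since it is the Gram matrix of the variations after the signal shape is projected out. Block inversion gives the NP covariance matrix $\bV=(\bI+\bG)^{-1}$ and
\begin{equation}\label{eq:exact}
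\sal^2=\bV_{jj}\:,\qquad \smu^2=\sigma_0^2(1+I)\:,\qquad I=a^T\bV a\:.
\end{equation}
Here $\sal$ is the constraint of $\alpha_j$, and $\sigma_0\sqrt I$ is the total impact of the systematic sources. If $\lambda_i$ are the eigenvalues of $\bG$, the total constraint is
\begin{equation}\label{eq:d}
d=\sum_j(1-\sal^2)=\sum_i\frac{\lambda_i}{1+\lambda_i}\:.
\end{equation}

We now define the formulae to be studied. Let $k\ge1$. A \emph{term of order $k$} is any function of the overlaps among $s$ and at most $k$ variations that is unchanged when any $\Delta^j$ is replaced by $-\Delta^j$. This replacement only exchanges the labels ``high'' and ``low''. A \emph{formula of order $k$} is any function of such terms. It need not be a sum or be continuous. For example, it may combine in any way the uncertainties from all fits with at most $k$ floating NPs. In the model of Eq.~\ref{eq:L}, the main formulae of Ref.~\cite{xia} have order 2 and its pruning condition has order 1.

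Some condition like sign invariance is needed, because the signed table of all pairwise overlaps gives $\bH$ itself. For formulae that are sums of terms, or ratios of such sums, Appendix~\ref{app:sums} shows that our lower bounds hold without it.

Call two experiments \emph{$k$-equivalent} if all their terms of order $k$ agree. The \emph{error} of a formula $F$ for a variance $v$, on a family of experiments, is the supremum of $|F/v-1|$. Let $v_-$ and $v_+$ be the infimum and supremum of $v$ over one equivalence class in the family. A formula is constant on the class, and the best constant is the harmonic mean of $v_-$ and $v_+$. Hence the least error of a formula of order $k$ is the supremum, over all classes, of
\begin{equation}\label{eq:two}
\frac{v_+-v_-}{v_++v_-}=\tanh\Big(\frac12\ln\frac{v_+}{v_-}\Big)\:.
\end{equation}
The value 1 is already reached by $F=0$. A least error of 1 means that no formula is correct within any fixed factor.

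Our simple model is a counting experiment with a chain of sidebands. There are $k+1$ bins and $k+1$ NPs, both numbered from 0 to $k$, and the signal lies in bin 0. Let $u_i$ be a shift of $\sqrt{n_i}$ events in bin $i$, so that the $u_i$ are orthonormal. For $c,h>0$ take
\begin{equation}\label{eq:chain}
\Delta^0=hu_0-\sqrt2\,cu_1\:,\quad \Delta^j=c(u_j-u_{j+1})\ \ (0<j<k)\:,\quad \Delta^k=\sqrt2\,cu_k\pm hu_0\:.
\end{equation}
The last sign defines two experiments, ``$+$'' and ``$-$''. By taking the $n_i$ large, all variations can be made arbitrarily small fractions of the yields.

The two experiments are $k$-equivalent. Indeed, a term of order $k$ omits some NP $j$. Reverse the signs of $\Delta^{j+1},\dots,\Delta^k$, and then reverse the signs of all variations in the bins $j+1,\dots,k$. Neither step changes the term. Together they carry each $\Delta^l$ with $l\ne j$ from one experiment to the other.

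The full fits, however, differ. Define $\theta>0$ and $\zeta$ by
\begin{equation}\label{eq:theta}
\cosh\theta=1+\frac1{2c^2}\:,\qquad \zeta=\tanh\frac\theta2=\frac1{2c^2\sinh\theta}\:.
\end{equation}
In both experiments $\bI+\bG=2c^2(\cosh\theta\,\bI-\bJ)$. The only nonzero elements of $\bJ$ are $\bJ_{j,j+1}=\bJ_{j+1,j}=1/(\omega_j\omega_{j+1})$, where $\omega_0=\omega_k=1$ and $\omega_j=\sqrt2$ otherwise. The matrix $\cosh\theta\,\bI-\bJ$ maps the vector with components $\omega_j\cosh((k-j)\theta)$ to $(\sinh\theta\sinh k\theta,0,\dots,0)$. By this and the mirror symmetry of the chain,
\begin{equation}
\bV_{00}=\bV_{kk}=\zeta\coth k\theta\:,\qquad \bV_{0k}=\frac{\zeta}{\sinh k\theta}\:.
\end{equation}
Since $a=h(1,0,\dots,0,\pm1)$, we obtain
\begin{equation}\label{eq:Ipm}
I_\pm=2h^2\zeta\,\frac{\cosh k\theta\pm1}{\sinh k\theta}\:.
\end{equation}
By Eq.~\ref{eq:two}, every formula of order $k$ has error at least $1/\cosh k\theta$ for $I$. Letting $h\to\infty$, which does not change $\bG$, gives the same bound for $\smu^2$.

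It remains to find $d$. The vectors with components $\omega_j\cos j\phi$, for $\phi=0,\pi/k,\dots,\pi$, are eigenvectors of $\bJ$ with eigenvalues $\cos\phi$. The corresponding eigenvalues of $\bV$ are
\begin{equation}\label{eq:kernel}
\frac{\cosh\theta-1}{\cosh\theta-\cos\phi}=\zeta\sum_{m=-\infty}^{\infty}e^{-|m|\theta}e^{im\phi}\:.
\end{equation}
Summing over $\phi$ with half weight at the two ends keeps only the multiples of $2k$ and gives $k\zeta\coth k\theta$. The end values are 1 and $\zeta^2$. So $\mathrm{tr}\,\bV=k\zeta\coth k\theta+(1+\zeta^2)/2\ge(k+1)\zeta$. As $\bG$ has rank $k$, we conclude that
\begin{equation}\label{eq:dchain}
d<k\qquad\text{and}\qquad d\le(k+1)(1-\zeta)\:.
\end{equation}

\section{\label{sec:realistic}A realistic model}

We now allow any number of bins and NPs, arbitrary variations, and an MC statistical uncertainty $\delta_i$ in each bin. As in Ref.~\cite{xia}, $b_i$ in Eq.~\ref{eq:L} becomes $\gamma_ib_i$, and $\gamma_i$ is measured by an auxiliary Poisson count $b_i^2/\delta_i^2$. The $\gamma$ block of the Hessian is diagonal, so it can be eliminated exactly. This replaces the weight $1/n_i$ in the overlap by
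\begin{equation}
\frac1{n_i}-\frac{b_i^2/n_i^2}{b_i^2/\delta_i^2+b_i^2/n_i}=\frac1{n_i+\delta_i^2}\:.
\end{equation}
With this overlap, Eqs.~\ref{eq:H}--\ref{eq:two} and the definition of order are unchanged. Our main result is the following.

\begin{theorem}\label{th:main}
Let $k\ge1$ and $D>0$. Put $\ell=k$ if the quantity to be estimated is $\smu^2$, and $\ell=k+1$ if it is $\sal^2$. Let $E$ be the least error of a formula of order $k$ on the family of all experiments with $d\le D$. The formula may depend on $D$. If $\ell\le D$, then $E=1$. If $\ell>D$, then
\begin{equation}\label{eq:main}
\frac14\,q^\ell\le E\le\min\{q,\ 320\,q^\ell\}\:,\qquad q=\frac{D}{2\ell-D}\:.
\end{equation}
\end{theorem}

Let us first see what this means in numbers. As a function of $\ell$, the quantity $-\ell\ln q$ vanishes at $\ell=D$ and has derivative $1+q-\ln q\ge2$. Each additional order therefore divides $q^\ell$ by at least $e^2$, and
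\begin{equation}
E\le320\,e^{-2(\ell-D)}\:.
\end{equation}
For $\ell\ge D+5$ the error is below 1.5\% on the variance, hence below 1\% on the uncertainty. Since $4\times320<e^8$, Eq.~\ref{eq:main} also fixes the order needed for any prescribed precision to within four.

We begin the proof with the lower bounds. For $\smu^2$ and every $\theta>0$, the chain forces an error of at least $1/\cosh\ell\theta$, with $d<\ell$ and $d\le(\ell+1)(1-\zeta)$. Appendix~\ref{app:ring} gives a ring with the same three properties for $\sal^2$. If $\ell\le D$, let $\theta\to0$ to get $E=1$. If $\ell>D$, choose $1-\zeta=D/(\ell+1)$. Then
\begin{equation}
e^{-\ell\theta}=\Big(\frac{D}{2\ell+2-D}\Big)^\ell\ge\Big(1+\frac2\ell\Big)^{-\ell}q^\ell\ge e^{-2}q^\ell\:.
\end{equation}
As $2x/(1+x^2)$ increases on $[0,1]$, it follows that
\begin{equation}\label{eq:lower}
E\ge\frac1{\cosh\ell\theta}\ge\frac{2e^{-2}}{1+e^{-4}}\,q^\ell>\frac14\,q^\ell\:.
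\end{equation}
Only $k+1$ NPs were needed. The two chains share the matrix $\bV$, so the bound for $\smu^2$ holds even if the formula is told all the constraints of the full fit.

For the upper bounds we truncate the classical expansion of a determinant in principal minors. Let a subscript $S$ denote the principal submatrix on a set $S$ of NPs, the empty determinant being 1. Define
\begin{equation}
Z_k=\sum_{|S|\le k}\det\bG_S\:,\quad Z_k^{(j)}=\sum_{|S|\le k,\ j\notin S}\det\bG_S\:,\quad Y_k=\sum_{|S|\le k}\det(\bG+aa^T)_S-Z_k\:.
\end{equation}
Each of these is a sum of terms of order $k$.

\begin{theorem}\label{th:bracket}
Let $\eta_k=\min\{d/k,\ d^k/k!\}$. For every experiment and every $k\ge1$,
\begin{gather}
\frac{Y_k}{Z_k}\le I\le\frac{Y_k}{Z_{k-1}}\:,\qquad \frac{Z_{k-1}}{Z_k}\ge1-\eta_k\:,\label{eq:bracket}\\
(1-\eta_{k+1})\,\frac{Z_k^{(j)}}{Z_k}\le\sal^2\le\frac{Z_k^{(j)}}{Z_k}\:.\label{eq:bracket2}
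\end{gather}
\end{theorem}

To prove this, put $Q(z)=\det(\bI+z\bG)=\prod_i(1+\lambda_iz)$ and $Q_i(z)=Q(z)/(1+\lambda_iz)$. Write $[Q]_m$ for the sum of the coefficients of $z^0,\dots,z^m$, so that $[Q]_m=Z_m$. For a unit vector $x$, let $\bG^x$ be the compression of $\bG$ to the hyperplane orthogonal to $x$. Let $w_i$ be the squared components of $x$ in an eigenbasis of $\bG$. By Cramer's rule,
\begin{equation}\label{eq:cramer}
Q^x(z)\equiv\det(\bI+z\bG^x)=Q(z)\,x^T(\bI+z\bG)^{-1}x=\sum_iw_iQ_i(z)\:.
\end{equation}
All coefficients are nonnegative, and $[Q]_m=[Q_i]_m+\lambda_i[Q_i]_{m-1}$. Hence $Z_m\le(1+\lambda_i)[Q_i]_m\le Z_{m+1}$. Multiplying by $w_i/(1+\lambda_i)$ and summing gives
\begin{equation}\label{eq:general}
\frac{[Q^x]_m}{Z_{m+1}}\le x^T\bV x\le\frac{[Q^x]_m}{Z_m}\:.
\end{equation}
If $a=0$, then $I=Y_k=0$. Otherwise take $x=a/|a|$, for which
\begin{equation}\label{eq:rankone}
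\det(\bI+z\bG+zaa^T)-Q(z)=z|a|^2Q^x(z)\:.
\end{equation}
Thus $Y_k=|a|^2[Q^x]_{k-1}$, and Eq.~\ref{eq:general} with $m=k-1$ gives the bounds on $I$.

Next, as in the theory of determinantal processes~\cite{hkpv}, $Q(z)/Q(1)$ is the generating function of a sum $X$ of independent Bernoulli variables with means $\lambda_i/(1+\lambda_i)$. The mean of $X$ is $d$, and the mean of $\binom Xk$ is at most $d^k/k!$. Markov's inequality gives
\begin{equation}
\frac{Z_{k-1}}{Z_k}\ge\frac{Z_{k-1}}{Q(1)}=\Pr(X<k)\ge1-\eta_k\:.
\end{equation}
Finally, take $x$ to be the $j$-th coordinate vector and $m=k$ in Eq.~\ref{eq:general}. Since $Z_k/Z_{k+1}\ge1-\eta_{k+1}$, we obtain Eq.~\ref{eq:bracket2}. This proves Theorem~\ref{th:bracket}.

By Theorem~\ref{th:bracket}, $v_-/v_+\ge1-D/\ell$ in every equivalence class. Equation~\ref{eq:two} then gives $E\le q$, so the threshold in Theorem~\ref{th:main} is exact. The sharp rate needs a finer fact about polynomials with real roots, which is proved in Appendix~\ref{app:poly}.

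\begin{theorem}\label{th:poly}
Let $\ell\ge1$ be an integer, $0<D<\ell$ and $q=D/(2\ell-D)$. Let $P(z)=\prod_i(1+\lambda_iz)$ and $\tilde P(z)=\prod_i(1+\tilde\lambda_iz)$ be polynomials of any degrees, with all $\lambda_i,\tilde\lambda_i\ge0$. Suppose that their coefficients of $z^0,\dots,z^{\ell-1}$ agree, and that $P'(1)/P(1)\le D$ and $\tilde P'(1)/\tilde P(1)\le D$. If $320\,q^\ell\le1$, then
\begin{equation}
|\ln P(1)-\ln\tilde P(1)|\le320\,q^\ell\:.
\end{equation}
\end{theorem}

We can now finish the proof of Theorem~\ref{th:main}. We may assume $320\,q^\ell\le1$, because $E\le1$. Take two $k$-equivalent experiments with $d\le D$. They share $\sigma_0$, $|a|^2$ and the coefficients of $Q$ up to $z^k$. For $\smu^2$ the case $a=0$ is trivial, and otherwise we take $x=a/|a|$ in each experiment. By Eq.~\ref{eq:rankone} they share the coefficients of $Q^x$ up to $z^{k-1}$. For $\sal^2$ we take the $j$-th coordinate vector, and they share the coefficients of $Q^x$ up to $z^k$.

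The logarithmic derivative of $Q$ at 1 equals $d$. That of $Q^x$ is at most $d$, because the eigenvalues of $\bG^x$ interlace those of $\bG$. So Theorem~\ref{th:poly} applies both to $Q$ and to $Q^x$. The logarithm of $x^T\bV x=Q^x(1)/Q(1)$ therefore differs by at most $640\,q^\ell$ between the two experiments. By Eq.~\ref{eq:exact} the same bound holds for the logarithm of the variance in question. Equation~\ref{eq:two} gives $E\le320\,q^\ell$, and Theorem~\ref{th:main} is proved.

So far nothing has been assumed about correlations. To treat the regime of Ref.~\cite{xia}, let $\bC$ be the matrix with zero diagonal and off-diagonal elements $\bH_{jl}/\sqrt{\bH_{jj}\bH_{ll}}$, where the indices now include $\mu$. We express small correlation by a bound on the spectral norm $\|\bC\|$. Let $T_m$ be the Chebyshev polynomial, $T_m(\cosh\theta)=\cosh m\theta$.

\begin{theorem}\label{th:rho}
Let $k\ge1$ and $0<\rho<1$. On the family of all experiments with $\|\bC\|\le\rho$, the least error of a formula of order $k$, which may depend on $\rho$, is exactly $1/T_{k+2}(1/\rho)$ for $\smu^2$ and exactly $1/T_{k+1}(1/\rho)$ for $\sal^2$.
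\end{theorem}

The lower bounds are in Appendix~\ref{app:ring}. The upper bounds come from the usual Chebyshev approximation, read as a few-body expansion as in Ref.~\cite{tco}. The polynomial
\begin{equation}
\pi_m(y)=\frac1{1+y}\left[1-\frac{T_m(-y/\rho)}{T_m(1/\rho)}\right]
\end{equation}
has degree $m-1$ and approximates $1/(1+y)$ on $[-\rho,\rho]$ with relative error at most $1/T_m(1/\rho)$. By the spectral theorem, $\pi_m(\bC)_{jj}/\bH_{jj}$ approximates $(\bH^{-1})_{jj}$ with the same bound. It is a sum over closed walks of length at most $m-1$, and the product along a closed walk is sign invariant. Such a walk visits at most $m-1$ NPs, and at most $m-2$ if it starts at $\mu$. We may thus take $m=k+1$ for $\sal^2$ and $m=k+2$ for $\smu^2$.

For $\delta_i=0$, Xia's formula for $\smu^2$ is
\begin{equation}\label{eq:xia}
F_{\rm X}=\sigma_0^2\left[1+(\bC^2)_{\mu\mu}-(\bC^3)_{\mu\mu}\right].
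\end{equation}
Since $1-y+y^2-y^3=(1-y^4)/(1+y)$, its error is at most $\rho^4$. Equality holds for a single NP with $\bC_{\mu1}=\rho$. The polynomial $\pi_4$ gives an optimal formula of the same order,
\begin{equation}
F_{\rm opt}=\frac{F_{\rm X}-\rho^2\sigma_0^2}{1-\rho^2+\rho^4/8}\:,\qquad\text{with error}\quad\frac{\rho^4}{8-8\rho^2+\rho^4}\:.
\end{equation}
No resummation or other rearrangement of pair terms can gain more than this factor $8-8\rho^2+\rho^4$.

The chain also limits pruning. Let $k$ be even and remove the middle NP, $j=k/2$. By Eq.~\ref{eq:exact}, $I$ is the maximum of $2a^Ty-y^T(\bI+\bG)y$ over vectors $y$, and the removal imposes $y_j=0$. In the ``$-$'' experiment the maximizer $\bV a$ is antisymmetric, so nothing changes. After the removal only $k$ NPs remain, so both experiments have $I=I_-$. In the ``$+$'' experiment the removal has therefore divided $I$ by $\coth^2(k\theta/2)$, which is unbounded as $\theta\to0$. A pruning rule of fixed order must either keep some NPs of exactly zero impact, or sometimes underestimate $\smu$ by an arbitrarily large factor. A safe rule follows from Eq.~\ref{eq:bracket}: prune a set of NPs only if the lower bound on $\smu$ without them is within the chosen tolerance of the upper bound with them.

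We close this section with the scope of these results. They are worst-case statements about Hessian uncertainties in the linear model, and do not address coverage or nonlinear interpolation. The formula with error $320\,q^\ell$ is defined through the harmonic mean that leads to Eq.~\ref{eq:two}, and we have no closed form for it. The explicit bounds of Theorem~\ref{th:bracket} reach the same threshold, but the rate proved for them is slower. None of these formulae is proposed as a faster way to invert $\bH$.

\section{\label{sec:example}A pseudo experiment with three bins}

We illustrate the case $k=2$ by a chain with round numbers. Each of three bins contains $10^4$ events, and the MC statistical uncertainty is negligible. The signal is $s=(1000,0,0)$, so that $\sigma_0=0.1$. Each source moves two bins by 3\%:
\begin{equation}
\Delta^0=(300,-300,0)\:,\quad\Delta^1=(0,300,-300)\:,\quad\Delta^2=(\pm300,0,300)\:.
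\end{equation}
The argument of Section~\ref{sec:simple} shows that the two experiments are 2-equivalent. In the ``$-$'' experiment every source preserves the total yield. In the ``$+$'' experiment the three variations add up to $(600,0,0)$, which imitates the signal. No pair of sources reveals this difference.

The matrix $\bG$ has eigenvalues $0$, $9$ and $27$, with eigenvectors $(1,1,1)$, $(1,0,-1)$ and $(1,-2,1)$. In both experiments the constraints are 0.62, 0.60 and 0.62, and $d=1.86$. From $a=(3,0,\pm3)$ we find $I_-=9/5$ and $I_+=171/14$. The sums in Theorem~\ref{th:bracket} are $Z_1=37$, $Z_2=Z_3=280$ and $Y_2=504$, while $Y_3$ is 504 for ``$-$'' and 3420 for ``$+$''. The resulting uncertainties are listed in Table~\ref{tab:results}.

\begin{table}
\caption{\label{tab:results}The uncertainty $\smu$ in the two three-bin experiments.}
\begin{ruledtabular}
\begin{tabular}{lll}
 & Experiment ``$-$'' & Experiment ``$+$''\\
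\hline
Fit with no NP, or $\alpha_1$ only & 0.100 & 0.100\\
Fit with $\alpha_0$ only, or $\alpha_2$ only & 0.138 & 0.138\\
Fit with $\alpha_0,\alpha_1$, or with $\alpha_1,\alpha_2$ & 0.160 & 0.160\\
Fit with $\alpha_0,\alpha_2$ & 0.167 & 0.167\\
Full fit & 0.167 & 0.364\\
\hline
Eq.~\ref{eq:xia} & 0.122 & 0.122\\
Eq.~\ref{eq:bracket} with $k=2$ & $[0.167,\,0.382]$ & $[0.167,\,0.382]$\\
Eq.~\ref{eq:bracket} with $k=3$ & 0.167 & 0.364\\
\end{tabular}
\end{ruledtabular}
\end{table}

Although the constraints are moderate, every formula of order 2 misses $\smu$ by a factor of at least 1.47 in one of the experiments. The interval of order 2 is only slightly wider than any valid interval of that order must be. The correlations here are not small, so the example lies outside the regime for which Eq.~\ref{eq:xia} was derived. It also shows the risk of pruning outside that regime. The condition $\bC_{\mu j}^2<0.02$ of Ref.~\cite{xia} removes $\alpha_1$, which has no overlap with the signal, and $\smu$ then falls from 0.364 to 0.167 in the ``$+$'' experiment.

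For comparison, the five fitted constraints in the pseudo experiment of Ref.~\cite{xia} give $d\approx3.2$. The fair agreement found there at order 2 reflects its particular templates. By Theorem~\ref{th:main} it cannot extend to all experiments with that total constraint or less.

\section{\label{sec:summary}Summary}

We have studied the best precision of formulae of order $k$ for the Hessian uncertainties of a linear binned likelihood fit. On the fits with total constraint at most $D$, such a formula can give the POI variance within a fixed factor if and only if $k>D$. The least relative error is then $[D/(2k-D)]^k$ up to absolute constants. For the constraints the same statements hold with $k+1$ in place of $k$. Equations~\ref{eq:bracket} and~\ref{eq:bracket2} give explicit bounds that need no assumption on the correlations or on the size of the MC statistical uncertainty. When the correlations have spectral norm at most $\rho<1$, the least errors are exactly $1/T_{k+2}(1/\rho)$ for the POI and $1/T_{k+1}(1/\rho)$ for the constraints. We have not found the best constants in Eq.~\ref{eq:main}, nor a closed formula that attains its rate.

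\appendix

\section{\label{app:poly}Proof of Theorem~\ref{th:poly}}

The idea is that the difference of the two root counting functions must alternate in sign at $\ell$ points. Each alternation uses up roots, so the bound $D$ restricts where these points can lie. A logarithmic potential turns this restriction into the estimate.

\emph{Step 1: the counting function.} Put $L=\ln P(1)-\ln\tilde P(1)$. There is nothing to prove if $L=0$, so by symmetry assume $L>0$. Let $p_i=\lambda_i/(1+\lambda_i)$ and $\tilde p_i=\tilde\lambda_i/(1+\tilde\lambda_i)$. By hypothesis $\sum p_i\le D$ and $\sum\tilde p_i\le D$. For $0<t<1$ define
\begin{equation}
\xi(t)=\#\{i:p_i>t\}-\#\{i:\tilde p_i>t\}\:,\qquad A=\int_0^1|\xi(t)|\,dt\:.
\end{equation}
The step function $\xi$ takes integer values and vanishes near 1. If $g$ is smooth on $[0,1)$ and $g(0)=0$, then $\sum g(p_i)-\sum g(\tilde p_i)=\int_0^1 g'\xi\,dt$. We apply this to $g=-\ln(1-t)$, and to $g=(1-t)^{-m}-1$ for $1\le m<\ell$. In the second case $g(p_i)=(1+\lambda_i)^m-1$, and the two sums agree by Newton's identities. Thus
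\begin{equation}\label{eq:moments}
\int_0^1\frac{\xi(t)\,dt}{1-t}=L\:,\qquad\int_0^1\frac{\xi(t)\,dt}{(1-t)^m}=0\quad(2\le m\le\ell)\:.
\end{equation}

\emph{Step 2: reduction to $\ell$ points.} This is a standard argument in moment problems~\cite{karlin}. The mean of a bounded random vector lies in the convex hull of its values. Apply this to the vector $\mathrm{sgn}\,\xi(t)\,\big((1-t)^{-1},\dots,(1-t)^{-\ell}\big)$ under the probability measure $|\xi|\,dt/A$. We get finitely many distinct points $t_j$ with $\xi(t_j)\ne0$, and numbers $c_j$ with $c_j\xi(t_j)\ge0$ and $\sum|c_j|=A$, such that
\begin{equation}\label{eq:discrete}
\sum_j\frac{c_j}{1-t_j}=L\:,\qquad\sum_j\frac{c_j}{(1-t_j)^m}=0\quad(2\le m\le\ell)\:.
\end{equation}
Now minimize $\sum|c_j|$ subject to these $\ell$ equations and the sign conditions. This linear program has an optimal solution with at most $\ell$ nonzero $c_j$. If there were fewer than $\ell$, the homogeneous equations would form a Vandermonde system and force all $c_j=0$, contrary to $L>0$. So there are exactly $\ell$ points, which we label $t_1>\dots>t_\ell$, and $\sum|c_j|\le A$.

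For distinct $y_1,\dots,y_\ell$, the sum $\sum_jy_j^m/\prod_{l\ne j}(y_j-y_l)$ is 0 for $0\le m\le\ell-2$ and 1 for $m=\ell-1$. With $y_j=1-t_j$, this shows that the unique solution of Eq.~\ref{eq:discrete} on our points is
\begin{equation}
c_j=\frac{L\,(1-t_j)^\ell}{\prod_{l\ne j}(t_l-t_j)}\:.
\end{equation}
In particular the $c_j$, and hence the $\xi(t_j)$, alternate in sign. By partial fractions,
\begin{equation}\label{eq:R}
R(t)\equiv\prod_{j=1}^\ell\frac{1-t}{t_j-t}=1+\frac1L\sum_{j=1}^\ell\frac{c_j}{t_j-t}\:.
\end{equation}

\emph{Step 3: the position of the points.} Let $\Xi(t)=\#\{i:p_i>t\}+\#\{i:\tilde p_i>t\}$. Then $\int_0^1\Xi\,dt\le2D$, and $\Xi(t)$ is at least the total variation of $\xi$ on $[t,1)$. Suppose that exactly $j\ge1$ of our points exceed $t$. Follow $\xi$ from its value 0 near 1 through $t_1,\dots,t_j$ down to $t$. The $\xi(t_l)$ are nonzero integers of alternating sign, so
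\begin{equation}
\Xi(t)\ge2\sum_{l<j}|\xi(t_l)|+|\xi(t_j)|+|\xi(t)-\xi(t_j)|\ge2(j-1)+\max\{1,|\xi(t)|\}\:.
\end{equation}
For $t\ge t_1$ we still have $\Xi(t)\ge|\xi(t)|$. Integration over $t$ gives
\begin{equation}\label{eq:budget}
2\sum_{j=2}^\ell t_j+B\le2D\:,\qquad B=\max\{A,t_1\}\:.
\end{equation}

\emph{Step 4: a lower bound on the mean of $\ln|R|$.} Put $r=4q/(1+q)^2$ and $\beta=B/r$. Since $D=2\ell q/(1+q)$, we have $2D/r=\ell(1+q)$. Let $\nu$ be the distribution of $t=r(1-\cos\phi)/2$ when $\phi$ has density $(1+\cos\phi)/\pi$ on $[0,\pi]$. This is a Marchenko--Pastur law. Its density $\frac2{\pi r}\sqrt{(r-t)/t}$ on $(0,r)$ is decreasing. For real $x$ define
\begin{equation}
U(x)=\int\ln\frac{4e|x-t|}{r}\,d\nu(t)\:.
\end{equation}
Write $x=r(2-w-1/w)/4$ with $|w|\le1$. Then
\begin{equation}
\frac{4|x-t|}r=\frac{|1-we^{i\phi}|\,|1-we^{-i\phi}|}{|w|}\:.
\end{equation}
When the logarithm of the numerator is expanded in a Fourier series, only the first harmonic survives the integration. Hence $U(x)=1-\ln|w|-\mathrm{Re}\,w$. The point $x=1$ corresponds to $w=-q$, so $U(1)=1+q-\ln q$. Also $U(0)=0$. For $x\ge0$ we need three bounds:
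\begin{equation}\label{eq:U}
U(x)\le\frac{2x}r\:,\qquad U(x)\le\ln\Big(4e\max\Big\{1,\frac xr\Big\}\Big)\:,\qquad U(-x)\le1+\ln\Big(2+\frac{4x}r\Big)\:.
\end{equation}
The first is an equality on $[0,r]$, where $|w|=1$. For $x>r$ we have $w=-e^{-\tau}$ with $\tau>0$, and it reduces to $\tau\le\sinh\tau$. The second follows from $|x-t|\le\max\{x,r\}$. For the third, the point $-x$ has $0<w\le1$ and $1/w\le2+4x/r$.

Use the second bound for $t_1$ and the first for the other points. With Eq.~\ref{eq:budget},
\begin{align}
\int\ln|R|\,d\nu&=\ell\,U(1)-\sum_jU(t_j)\nonumber\\
&\ge\ell(1+q-\ln q)-\frac{2D-B}r-\ln(4e\max\{1,\beta\})\nonumber\\
&=-\ell\ln q+\beta-\ln(4e\max\{1,\beta\})\:.\label{eq:low}
\end{align}

\emph{Step 5: an upper bound on the same mean.} Boole's identity~\cite{boole,loomis} states that, for $g_j>0$ and $y>0$, the set of real $t$ with $|\sum_jg_j/(t_j-t)|>y$ has length $2\sum_jg_j/y$. Apply it at level $y/2$ to the positive and to the negative coefficients in Eq.~\ref{eq:R} separately. With $K=B/L\ge\sum|c_j|/L$, the set where $|R-1|>y$ has length at most $4K/y$. Because the density of $\nu$ decreases,
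\begin{equation}
\nu\{|R-1|>y\}\le\nu\{t<4K/y\}=\nu\{4K/t>y\}
\end{equation}
for every $y>0$. Therefore
\begin{equation}\label{eq:up}
\int\ln|R|\,d\nu\le\int\ln\Big(1+\frac{4K}t\Big)d\nu=U(-4K)\le1+\ln\Big(2+\frac{16\beta}L\Big)\:.
\end{equation}

\emph{Step 6: comparison.} Equations~\ref{eq:low} and~\ref{eq:up} give
\begin{equation}
2+\frac{16\beta}L\ge\Lambda\equiv\frac{e^\beta}{4e^2\max\{1,\beta\}\,q^\ell}\:.
\end{equation}
The hypothesis $q^\ell\le1/320$ implies $\Lambda\ge80/e^2>10$, so that $\Lambda-2\ge4\Lambda/5$. Hence
\begin{equation}
L\le\frac{20\beta}\Lambda=80e^2\,\beta\max\{1,\beta\}\,e^{-\beta}\,q^\ell\le320\,q^\ell\:,
\end{equation}
because $\beta\max\{1,\beta\}e^{-\beta}$ has its maximum $4/e^2$ at $\beta=2$. This proves Theorem~\ref{th:poly}.

\section{\label{app:ring}Lower bounds from a ring of bins}

Let $m\ge2$. Take bins $0,\dots,m$ with orthonormal shifts $u_i$, and define
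\begin{equation}
\chi^j=c(u_j+u_{j+1})\quad(1\le j<m)\:,\qquad\chi^m=c(u_m\pm u_1)\:.
\end{equation}
Their Gram matrix is $\bm\Gamma=c^2(2\,\bI+\bW+\bW^T)$, where $\bW$ is the signed cyclic shift with $\bW^m=\pm\bI$. The eigenvalues $e^{i\phi}$ of $-\bW$ are the $m$-th roots of $1$ for one choice of sign and of $-1$ for the other. All components of its normalized eigenvectors have modulus $m^{-1/2}$. With $\theta$ and $\zeta$ as in Eq.~\ref{eq:theta}, each diagonal element of $(\bI+\bm\Gamma)^{-1}$ is thus the average of Eq.~\ref{eq:kernel} over these roots. The two values are
\begin{equation}\label{eq:ring}
v_+=\zeta\coth\frac{m\theta}2\:,\qquad v_-=\zeta\tanh\frac{m\theta}2\:,\qquad\text{so that}\quad\frac{v_+-v_-}{v_++v_-}=\frac1{\cosh m\theta}\:.
\end{equation}
We use the ring in two ways, each with $k+1$ NPs.
\begin{itemize}
\item For the constraints, take $m=k+1$, the signal $s=u_0$ and the variations $\chi^1,\dots,\chi^m$. Then $\bG=\bm\Gamma$, and $\sal^2$ takes the values $v_\pm$.
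\item For the POI, take $m=k+2$, the signal $s=u_0+\chi^1$ and the variations $\chi^2,\dots,\chi^m$. Then $\bH=\bI+\bm\Gamma$, and $\smu^2$ takes the values $v_\pm$.
\end{itemize}
In each case the two signs give $k$-equivalent experiments. If the variation $\chi^j$ is omitted, reverse $\chi^{j+1},\dots,\chi^m$ and then reverse all variations in the bins $j+1,\dots,m$. These bins contain no signal. The operation carries each remaining variation from one experiment to the other.

In both cases $\|\bC\|=\|\bW+\bW^T\|/(2\cosh\theta)\le1/\cosh\theta$. Choosing $\cosh\theta=1/\rho$ in Eq.~\ref{eq:ring} proves the two lower bounds of Theorem~\ref{th:rho}.

For Theorem~\ref{th:main} we need the total constraint in the first case, where $m=\ell$. Clearly $d\le\ell(1-v_-)<\ell$. With $y=e^{-\theta}$ we have $1-\zeta=2y/(1+y)$, and
\begin{equation}
\ell(\zeta-v_-)=\ell\,\frac{1-y}{1+y}\,\frac{2y^\ell}{1+y^\ell}\le(1-\zeta)\,\ell(1-y)y^{\ell-1}\le1-\zeta\:.
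\end{equation}
The last step uses $\ell(1-y)y^{\ell-1}\le1-y^\ell$. Hence $d\le(\ell+1)(1-\zeta)$, as required.

The same pair shows that Theorem~\ref{th:poly} is sharp up to its constant. The two polynomials $\det(\bI+z\bm\Gamma)$ agree up to $z^{\ell-1}$, and their values at 1 are proportional to $\cosh\ell\theta\pm1$. They are, after a change of variable, the shifted Chebyshev polynomials of Ref.~\cite{anari}. With $\theta$ chosen as in Eq.~\ref{eq:lower}, the logarithms of these values differ by at least $2/\cosh\ell\theta>q^\ell/2$.

\section{\label{app:sums}Sums of terms without sign invariance}

The lower bounds of Theorems~\ref{th:main} and~\ref{th:rho} also hold for every formula of the form
\begin{equation}
F=\Phi(F_1/F_2)\:.
\end{equation}
Here $\Phi$ is monotone, $F_2>0$, and $F_1$ and $F_2$ are sums of arbitrary real functions. Each function may depend on the nominal templates and on the bin contents of at most $k$ variations. No invariance is assumed.

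Take one of the pairs of experiments constructed above, with variances $v_-<v_+$. Consider the finite group generated by reversing one variation and by reversing all variations in one bin without signal. It preserves $\smu$, all $\sal$, $d$ and $\|\bC\|$. We have shown that, for any set of at most $k$ NPs, some group element carries their variations from one experiment to the other. Each summand therefore has the same group average in the two experiments, and so do $F_1$ and $F_2$.

Suppose that the error of $F$ on the two orbits were smaller than $(v_+-v_-)/(v_++v_-)$. Then $F$ would lie above the harmonic mean of $v_\pm$ on one orbit and below it on the other. As $\Phi$ is monotone, some number $y$ would strictly separate the values of $F_1/F_2$ on the two orbits. The function $F_1-yF_2$ would then be positive on one orbit and negative on the other. This contradicts the equality of its averages.

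\end{document}
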